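\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{url,cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\re}{\mathbb{R}}
\newcommand{\fp}{\mathfrak{p}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\done}{\hspace*{\fill}$\blacksquare$\par\smallskip}

\title{\LARGE \bf Distributed Average Tracking with Local State-dependent Gains: Which Nonlinear Dynamics Can Be Tracked Exactly}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines when second-order agents with local state-dependent gains can track the average of their reference inputs exactly. The agents and the references share a globally Lipschitz term $f$, and the graph is undirected and connected. Each agent runs a second-order filter. Its filter input and control input are arbitrary functions of its own and its neighbors' variables, locally bounded uniformly in time. Tracking is called exact if, under zero-sum filter initialization, the filter and agent errors converge to zero, and remain zero when they start at zero. Let $h$ be the largest number of non-neighbors of an agent. For $h\le1$, exact tracking is possible for every $f$. For $h=2$, it is possible if and only if $f$ is odd up to a bounded term. For $h\ge3$, it is possible if and only if $f$ is linear up to a bounded term. For $h\ge2$ we also construct smooth time-invariant terms $f$, of arbitrarily slow growth, for which no algorithm in this class even keeps the errors bounded. Thus a published theorem asserting tracking for all Lipschitz terms on all connected graphs is incorrect and cannot be repaired within the class. Related obstructions are proved for adaptive gains of subexponential growth, and for higher-order filters whose exact states are linear in the references.
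\end{abstract}

\section{INTRODUCTION}

In distributed average tracking, each agent of a network observes one time varying reference input, and all agents must follow the average of these inputs by interacting with their neighbors. The problem arises in sensor fusion, distributed optimization and formation control; see the tutorial \cite{kia}.

Linear estimators such as those of \cite{freeman} leave a residual error for general time varying inputs. Signum couplings remove this error for references with bounded derivatives \cite{chen2012} or bounded accelerations \cite{chen2015}. In \cite{zhao2013}, the references are generated by a known, possibly unstable, linear system with a bounded unknown input. The high-order sliding mode protocol of \cite{redcho} assumes that a fixed linear differential operator maps the differences between the references to bounded signals. These exact results have a common hypothesis: the references obey a linear model up to a bounded term.

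Ghapani, Rahili and Ren \cite{source} proposed to go beyond this hypothesis. They considered second-order agents and references with a common Lipschitz term $f$, and let each signum gain grow with the size of locally available signals. Their main theorem asserts asymptotic tracking for every such $f$ on every connected graph. Bounded $f$ is treated there as a simpler special case. State-dependent gains were later applied to heterogeneous agents \cite{ghapani2017} and to general Lipschitz-type systems \cite{zhao2017}. The limitations known to us concern other questions. Signum functions applied at the nodes can produce unbounded Filippov solutions in consensus problems \cite{wei}, and convergence times of local algorithms for static averaging are bounded from below in \cite{olshevsky}.

In this paper, we find how far local state-dependent gains can go. We keep the plant and the second-order filter variables of \cite{source}. We allow any filter law and control law that depend on the variables of an agent and its neighbors and are locally bounded uniformly in time. We require that, under zero-sum filter initialization, the errors converge to zero and that zero errors remain zero. The answer, Theorem \ref{thm:main}, depends on the graph only through the largest number $h$ of non-neighbors of an agent:
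\begin{center}
\begin{tabular}{c|l}
graph & Lipschitz terms $f$ that can be tracked exactly\\ \hline
$h\le1$ & all\\
$h=2$ & odd plus bounded, and no others\\
$h\ge3$ & linear plus bounded, and no others
\end{tabular}
\end{center}
Sufficiency in the last row is essentially the result of \cite{zhao2013}. The converse statements and the first two rows are, to our knowledge, new. The last row shows that, once a single agent has three non-neighbors, the hypothesis shared by the earlier exact results is necessary for this class of algorithms.

The obstruction comes from large references that cancel in the average. An agent adjacent to none of them has small gains, although the nonlinearity can make the average accelerate arbitrarily fast. Excluding this forces $f$ to satisfy Cauchy's functional equation up to a bounded error, and Hyers' stability theorem \cite{hyers} then applies. We also show that the obstruction persists, for suitable $f$, when only convergence is required and when the gains are adaptive with subexponential growth (Theorem \ref{thm:example}). Finally, we extend it to filters of any order whose exact states are linear in the references (Theorem \ref{thm:order}).

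{\it Notations:} The $1$-norm and the Euclidean norm are written $\|\cdot\|$ and $|\cdot|$, and $|S|$ is the cardinality of a set $S$. A pair $(x,v)$ is a stacked column vector, and a bar denotes the average over the agents. The vector of ones is $\mathbf 1_n$, the $i$th unit vector is $\mathbf e_i$, and $\otimes$ is the Kronecker product. The function $\sgn$ acts on each component. The path with edges $\{1,2\},\{2,3\},\{3,4\}$ is denoted by $P_4$, and any path on four nodes is labeled in this way. Time arguments are dropped when no confusion can arise.

\section{Problem Statement}

As in \cite{source}, there are $n\ge2$ agents with states $s_i=(x_i,v_i)\in\re^{2\fp}$ and reference inputs $y_i=(r_i,v_i^r)\in\re^{2\fp}$, governed by
\begin{align}
\dot x_i&=v_i, & \dot v_i&=f(s_i,t)+u_i,\label{agent}\\
\dot r_i&=v_i^r, & \dot v_i^r&=f(y_i,t).\label{reference}
\end{align}
They interact over an undirected graph $G=(V,E)$ with $V=\{1,\ldots,n\}$, adjacency entries $a_{ij}\in\{0,1\}$ and Laplacian $L$. Let $\lambda_2$ be the second smallest eigenvalue of $L$. Let $N_i$ consist of $i$ and its neighbors, and define
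\[
h=\max_i\,(n-|N_i|).
\]

\begin{assumption}\label{as:graph}
$G$ is connected, so that $\lambda_2>0$.
\end{assumption}

\begin{assumption}\label{as:lip}
The map $f:\re^{2\fp}\times[0,\infty)\to\re^{\fp}$ is continuous, $f(0,t)=0$, and there is $\rho>0$ such that $\|f(y,t)-f(y',t)\|\le\rho\|y-y'\|$ for all $y,y',t$.
\end{assumption}

Agent $i$ has a filter variable $z_i\in\re^\fp$ with outputs $p_i=z_i+r_i$ and $q_i=\dot p_i$. Write
\[
w_i=(p_i,q_i),\quad \zeta_i=(z_i,\dot z_i)=w_i-y_i,\quad Z=\sum_{i=1}^n\zeta_i .
\]
The \emph{local data} of agent $i$ is the vector $\cI_i=(y_j,w_j,s_j)_{j\in N_i}$.

\begin{definition}\label{def:local}
A \emph{static local algorithm} is a family of laws
\[
\ddot z_i=\Phi_i(\cI_i,t),\qquad u_i=U_i(\cI_i,t),
\]
where $\Phi_i$ and $U_i$ are Borel functions that are bounded on bounded sets of $\cI_i$, uniformly in $t$.
\end{definition}

The laws may be discontinuous, may grow arbitrarily fast in $\cI_i$, and may be designed with full knowledge of $G$ and $f$. In particular, they may use the neighbors' reference accelerations. Both algorithms of \cite{source}, with any fixed values of their parameters, belong to this class.

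Solutions are understood in the sense of Filippov \cite{filippov}. Convexification preserves norm bounds. Hence for each $M>0$ there is a constant $c_M$ such that, along every solution and for almost every $t$,
\begin{equation}\label{authority}
\|\cI_i(t)\|<M\quad\Longrightarrow\quad\|\dot v_i(t)\|\le c_M .
\end{equation}

The filter error and the total error are
\[
\cE_w=\sum_{i=1}^n\|w_i-\bar y\|,\qquad \cE=\cE_w+\sum_{i=1}^n\|s_i-\bar y\|.
\]
Since $Z=\sum_i(w_i-\bar y)$, we always have $\|Z\|\le\cE_w$.

\begin{definition}\label{def:exact}
An algorithm achieves \emph{exact tracking} if, for every $t_0\ge0$ and every initial state with $Z(t_0)=0$, all maximal solutions are defined on $[t_0,\infty)$ and satisfy
\begin{itemize}
\item[(P1)] $\cE(t)\to0$ as $t\to\infty$;
\item[(P2)] if $\cE(t_0)=0$, then $\cE(t)=0$ for all $t\ge t_0$.
\end{itemize}
\end{definition}

The condition $Z(t_0)=0$ is the initialization used in \cite{source} for bounded $f$, and it holds if every filter starts from $\zeta_i=0$. Property (P2) follows from any form of Lyapunov stability of the error. It is dropped in Theorem \ref{thm:example}.

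\begin{lemma}[Hyers \cite{hyers}]\label{lem:hyers}
Let $g:\re^{2\fp}\to\re^\fp$ satisfy
\begin{equation}\label{cauchy}
\|g(y+y')-g(y)-g(y')\|\le\delta\quad\text{for all }y,y'.
\end{equation}
Then $g_\infty(y)=\lim_{k\to\infty}2^{-k}g(2^ky)$ exists, $g_\infty$ is additive, and $\|g(y)-g_\infty(y)\|\le\delta$ for all $y$.
\end{lemma}

\subsection{Main Result}

We say that $f$ is \emph{odd up to a bounded term} if, for some $\beta\ge0$,
\begin{equation}\label{odd}
\|f(y,t)+f(-y,t)\|\le\beta\quad\text{for all }y,t.
\end{equation}
We say that $f$ is \emph{linear up to a bounded term} if, for some $\beta\ge0$ and some continuous $A(t)\in\re^{\fp\times2\fp}$,
\begin{equation}\label{lin}
\|f(y,t)-A(t)y\|\le\beta\quad\text{for all }y,t.
\end{equation}
Scaling $y$ in \eqref{lin} shows that $\|A(t)y\|\le\rho\|y\|$.

Under Assumption \ref{as:lip}, if every $f(\cdot,t)$ satisfies \eqref{cauchy} with the same $\delta$, then \eqref{lin} holds with $\beta=\delta$. Indeed, the additive map of Lemma \ref{lem:hyers} is a limit of $\rho$-Lipschitz maps, so it is a linear map $A(t)$. Moreover, $\|2^{-k}f(2^ky,t)-A(t)y\|\le2^{-k}\delta$, so the limit is uniform in $t$ and $A$ is continuous.

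For the positive results we use the following filter. Put $\sigma_i=p_i+q_i$ and $\psi_i=\|y_i\|+\|w_i\|+1$, and let
\begin{align}
\ddot z_i={}&\nu_i-\kappa\sum_{j=1}^na_{ij}(\sigma_i-\sigma_j)\notag\\
&-\alpha\sum_{j=1}^na_{ij}(\psi_i+\psi_j)\sgn(\sigma_i-\sigma_j).\label{filter}
\end{align}
The term $\nu_i$ is chosen as follows.
\begin{itemize}
\item[(A)] If $h\le2$ and $G\ne P_4$, then $\nu_i=-z_i-\dot z_i$.
\item[(B)] If $G=P_4$, for which $h=2$, then $\nu_2=\nu_3=0$,
\[
\nu_1=f_o(\zeta_1+\zeta_2,t),\qquad \nu_4=f_o(\zeta_3+\zeta_4,t),
\]
where $f_o(y,t)=\frac12\big(f(y,t)-f(-y,t)\big)$.
\item[(C)] If $h\ge3$, then $\nu_i=A(t)\zeta_i$, with $A$ from \eqref{lin}.
\end{itemize}
Edge-wise signum couplings come from \cite{chen2012,chen2015}, the choice (C) from \cite{zhao2013}, and the idea of state-dependent gains from \cite{source}. The control input is that of \cite{source} without its constant offset. With $\tilde x_i=x_i-p_i$ and $\chi_i=\tilde x_i+v_i-q_i$, it is
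\begin{equation}\label{control}
u_i=\ddot z_i-\eta\chi_i-\eta\|s_i-y_i\|\sgn(\chi_i),
\end{equation}
where $\ddot z_i$ stands for the right-hand side of \eqref{filter}.

\begin{theorem}\label{thm:main}
Let Assumptions \ref{as:graph} and \ref{as:lip} hold. A static local algorithm that achieves exact tracking for \eqref{agent}--\eqref{reference} exists if and only if one of the following holds:
\begin{itemize}
\item[(i)] $h\le1$, in which case we set $\beta=0$;
\item[(ii)] $h=2$ and $f$ satisfies \eqref{odd};
\item[(iii)] $h\ge3$ and $f$ satisfies \eqref{lin}.
\end{itemize}
In these cases \eqref{filter}--\eqref{control} is such an algorithm provided that, with $\mu=\rho+1$,
\begin{gather*}
\kappa\ge161\mu^2\fp^2n/\lambda_2,\qquad\eta\ge\max\{2,\rho\},\\
\alpha\ge5\mu+2\beta\ \text{ if }h\le2,\qquad\alpha\ge n\beta\ \text{ if }h\ge3 .
\end{gather*}
Its solutions with $Z(t_0)=0$ satisfy
\begin{equation}\label{rate}
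\cE(t)\le Ce^{-(t-t_0)/4}\,\cE(t_0),
\end{equation}
where $C$ depends only on $n$ and $\fp$. In case (A), \eqref{rate} holds for all initial states.
\end{theorem}

\emph{Proof}: We prove necessity first. We then establish an inequality for the cuts of $G$ and use it to prove \eqref{rate}.

\emph{Step 1: Necessity.} Suppose that $h\ge2$ and that some static local algorithm achieves exact tracking. Take an agent $i$ with $h$ non-neighbors, and let $J$ be a set of $\min\{h,3\}$ of them. Fix $t_0\ge0$. Choose any vectors $y_j(t_0)$, $j\in J$, with sum zero. Set the other references, all $w_j$ and all $s_j$ to zero at time $t_0$. Then $\bar y(t_0)$, $Z(t_0)$, $\cE(t_0)$ and $\cI_i(t_0)$ all vanish.

By (P2), $s_i=\bar y$ for $t\ge t_0$, so $n\dot v_i=\sum_jf(y_j,t)$. By continuity, $\|\cI_i\|<1$ on some interval starting at $t_0$. On this interval \eqref{authority} gives $\|\sum_jf(y_j,t)\|\le nc_1$ almost everywhere. Letting $t\downarrow t_0$, we obtain
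\begin{equation}\label{hidden}
\Big\|\sum_{j\in J}f(y_j,t_0)\Big\|\le nc_1\quad\text{whenever }\sum_{j\in J}y_j=0 .
\end{equation}
The constant $c_1$ depends neither on $t_0$ nor on the $y_j$.

If $h=2$, then \eqref{hidden} is \eqref{odd}. If $h\ge3$, apply \eqref{hidden} to the triples $(y,\,y',\,-y-y')$ and $(y+y',\,0,\,-y-y')$ and subtract. This shows that every $f(\cdot,t_0)$ satisfies \eqref{cauchy} with $\delta=2nc_1$, and \eqref{lin} follows.

\emph{Step 2: A cut inequality.} From now on assume (i), (ii) or (iii). The map $f_o$ is odd and $\rho$-Lipschitz, so
\begin{equation}\label{oddlip}
\|f_o(y)+f_o(y')\|\le\rho\|y+y'\|.
\end{equation}
Consequently, in each of the cases (A), (B) and (C),
\begin{equation}\label{sumnu}
\Big\|\sum_{i=1}^n\nu_i\Big\|\le\mu\|Z\|.
\end{equation}

Put $F_i=f(y_i,t)+\nu_i$. For a nonempty proper subset $S$ of $V$, let $B$ be the set of endpoints of the edges between $S$ and $V\setminus S$. Let $\Psi(S)=\sum_{j\in B}\psi_j$, and note that $\Psi(S)\ge1$. We claim that, at every state and time,
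\begin{equation}\label{cut}
\Big\|\sum_{i\in S}(F_i-\bar F)\Big\|\le\alpha\Psi(S)+4\mu\cE_w .
\end{equation}
Both sides are unchanged when $S$ is replaced by its complement.

In case (C), the sum in \eqref{cut} equals $\sum_i\theta_i(F_i-A\bar y)$, where $\theta_i=1-|S|/n$ on $S$ and $\theta_i=-|S|/n$ elsewhere. Since
\[
F_i-A\bar y=A(w_i-\bar y)+\big(f(y_i)-Ay_i\big),
\]
its norm is at most $\rho\cE_w+n\beta$. This gives \eqref{cut}.

Now let $h\le2$ and put $T=V\setminus B$. A node of $T$ has no neighbor on the opposite side of the cut. There are two possibilities.
\begin{itemize}
\item One side contains no node of $T$. Call this side $S$, so that $S\subseteq B$. All nodes of $T$ are non-neighbors of any given node of $S$, so $|T|\le h$.
\item Both sides meet $T$. Then each side has at most $h\le2$ nodes, and by connectivity each side also meets $B$. So each side consists of one node of $T$ and one node of $B$. Connectivity forces $G=P_4$ and $B=\{2,3\}$, and we take $S=\{1,2\}$.
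\end{itemize}
In both situations $|T|\le h$ and $|S|\le|B|$.

We first bound $|S|\,\|\bar F\|$. We have
\[
\Big\|\sum_{j\in T}f(y_j)\Big\|\le\beta+\rho\Big\|\sum_{j\in T}y_j\Big\|.
\]
For $|T|\le1$ this is Assumption \ref{as:lip}. For $T=\{j,l\}$ we have $h=2$, and it follows from \eqref{odd} by adding and subtracting $f(-y_j)$. Now use $\sum_{j\in T}y_j=n\bar y-\sum_{j\in B}y_j$ and \eqref{sumnu} to get
\[
n\|\bar F\|\le\mu\cE_w+\beta+2\rho\sum_{j\in B}\|y_j\|+\rho n\|\bar y\|.
\]
Also, $|S|\,\|\bar y\|\le|B|\,\|\bar y\|\le\sum_{j\in B}\|w_j\|+\cE_w$. Multiplying the last display by $|S|/n\le1$ therefore gives
\begin{equation}\label{meanF}
|S|\,\|\bar F\|\le(2\mu+\beta)\Psi(S)+2\mu\cE_w .
\end{equation}

We next show that
\begin{equation}\label{sumF}
\sum_{i\in S}\|F_i\|\le(3\mu+\beta)\Psi(S)+2\mu\cE_w .
\end{equation}
In case (A) this holds because $S\subseteq B$ and $\|F_i\|\le\mu\psi_i$. In case (B), each $i\in S\cap\{2,3\}$ lies in $B$ and has $\|F_i\|\le\rho\psi_i$. If $1\in S$, then $2\in B$, since either $S=\{1,2\}$ or the only edge at node $1$ is cut. By \eqref{odd}, \eqref{oddlip} and $\|w_1-w_2\|\le\cE_w$,
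\begin{align*}
\|F_1\|&\le\beta+\|f_o(y_1)+f_o(w_1+w_2-y_1-y_2)\|\\
&\le\beta+\rho\|w_1+w_2-y_2\|\le(2\rho+\beta)\psi_2+\rho\cE_w .
\end{align*}
Similarly, if $4\in S$, then $3\in B$ and $\|F_4\|\le(2\rho+\beta)\psi_3+\rho\cE_w$. This proves \eqref{sumF}. Adding \eqref{meanF} and \eqref{sumF} gives \eqref{cut}.

\emph{Step 3: Convergence.} The laws \eqref{filter}--\eqref{control} satisfy Definition \ref{def:local}. The closed loop grows at most linearly in the state, so its maximal solutions are defined on $[t_0,\infty)$. Along a Filippov solution, at almost every time, each $\sgn(\sigma_i-\sigma_j)$ is replaced by a vector $\xi_{ij}=-\xi_{ji}$ with $(\sigma_i-\sigma_j)^T\xi_{ij}=\|\sigma_i-\sigma_j\|$. The same vector appears in \eqref{filter} and in \eqref{control}.

The couplings cancel in the sum over the agents, so $\sum_i\ddot z_i=\sum_i\nu_i$. By \eqref{sumnu} and Gronwall's inequality, $Z(t_0)=0$ implies $Z\equiv0$. In case (A), $Z$ obeys a linear system with the eigenvalues $(-1\pm\mathrm i\sqrt3)/2$. Thus, for all initial states covered by the theorem,
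\begin{equation}\label{Zdecay}
\|Z(t)\|\le C_0e^{-(t-t_0)/2}\|Z(t_0)\|
\end{equation}
with an absolute constant $C_0$.

Let $\tilde p$ and $\tilde\sigma$ stack the vectors $p_i-\bar p$ and $\sigma_i-\bar\sigma$, and put $V_1=\frac12(|\tilde p|^2+|\tilde\sigma|^2)$. We have $\dot p_i=\sigma_i-p_i$ and $\dot\sigma_i=\sigma_i-p_i+f(y_i)+\ddot z_i$. The cross terms cancel, and
\begin{align*}
\dot V_1={}&-|\tilde p|^2+|\tilde\sigma|^2-\kappa\tilde\sigma^T(L\otimes I_\fp)\tilde\sigma+W,\\
W={}&\sum_{i=1}^n\sigma_i^T(F_i-\bar F)-\alpha\!\!\sum_{\{i,j\}\in E}\!\!(\psi_i+\psi_j)\|\sigma_i-\sigma_j\|.
\end{align*}

We estimate $W$ by the coarea formula, a device used for consensus in \cite{tv}. For a coordinate $l$, let $m_l$ and $M_l$ be the smallest and the largest of the numbers $\sigma_i^l$. For $m_l<\theta<M_l$, let $S_\theta=\{i:\sigma_i^l>\theta\}$. Since $\sum_i(F_i-\bar F)=0$,
\[
\sum_{i=1}^n\sigma_i^l(F_i-\bar F)^l=\int_{m_l}^{M_l}\sum_{i\in S_\theta}(F_i-\bar F)^l\,\mathrm d\theta .
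\]
An edge $\{i,j\}$ is cut by $S_\theta$ for a set of levels of length $|\sigma_i^l-\sigma_j^l|$. Hence
\[
\sum_{\{i,j\}\in E}(\psi_i+\psi_j)|\sigma_i^l-\sigma_j^l|\ge\int_{m_l}^{M_l}\Psi(S_\theta)\,\mathrm d\theta .
\]
It follows from \eqref{cut} that
\[
W\le4\mu\cE_w\sum_{l=1}^{\fp}(M_l-m_l)\le4\mu\sqrt{2\fp}\;\cE_w|\tilde\sigma| .
\]
Furthermore, $\cE_w\le\sqrt{n\fp}\,(2|\tilde p|+|\tilde\sigma|)+\|Z\|$, so that
\begin{equation}\label{Ew}
\cE_w^2\le20n\fp V_1+2\|Z\|^2 .
\end{equation}
Young's inequality now gives
\begin{align*}
W&\le\frac{\cE_w^2}{20n\fp}+160\mu^2\fp^2n|\tilde\sigma|^2\\
&\le V_1+\|Z\|^2+160\mu^2\fp^2n|\tilde\sigma|^2 .
\end{align*}
We have $\tilde\sigma^T(L\otimes I_\fp)\tilde\sigma\ge\lambda_2|\tilde\sigma|^2$ and $\kappa\lambda_2\ge160\mu^2\fp^2n+2$. Therefore $\dot V_1\le-V_1+\|Z\|^2$. With \eqref{Zdecay}, this yields
\[
V_1(t)\le e^{-(t-t_0)}\big(V_1(t_0)+C_0^2(t-t_0)\|Z(t_0)\|^2\big).
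\]
Both $V_1(t_0)$ and $\|Z(t_0)\|^2$ are at most a constant times $\cE(t_0)^2$. By \eqref{Ew}, $\cE_w$ satisfies a bound of the form \eqref{rate}.

The agents follow their filters by the argument of \cite{source}. We have $\dot{\tilde x}_i=\chi_i-\tilde x_i$ and
\begin{align*}
\dot\chi_i={}&(1-\eta)\chi_i-\tilde x_i+f(s_i)-f(y_i)\\
&-\eta\|s_i-y_i\|\sgn(\chi_i).
\end{align*}
Thus $V_2=\frac12(|\tilde x_i|^2+|\chi_i|^2)$ satisfies
\begin{align*}
\dot V_2&\le-|\tilde x_i|^2-(\eta-1)|\chi_i|^2-(\eta-\rho)\|s_i-y_i\|\,\|\chi_i\|\\
&\le-2V_2 .
\end{align*}
Since $\cE\le2\cE_w+\sum_i\|s_i-w_i\|$, we obtain \eqref{rate}, which implies (P1) and (P2). \done

\begin{remark}
All three regimes occur already for $\fp=1$. The pendulum term $-\sin x-v$ can be tracked exactly on every connected graph. The odd term $x(1+x^2)^{-1/4}$ can be tracked exactly if and only if $h\le2$. The one-sided spring $-\max\{x,0\}$ can be tracked exactly if and only if $h\le1$. A ring has $h=n-3$, so it falls under (i) for $n\le4$, under (ii) for $n=5$, and under (iii) for all $n\ge6$.
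\end{remark}

\begin{remark}
In case (A), the algorithm has the features sought in \cite{source}. It needs no initialization, it uses $f$ only through the bounds $\rho$ and $\beta$, and its gains can be chosen independently of the graph. For the last point, note that $n/\lambda_2\le8$ whenever $h\le2$. Indeed, the Laplacian of the complement of $G$ has norm at most $2h$, so $\lambda_2\ge n-4\ge n/5$ for $n\ge5$. A connected graph with $n\le4$ has $\lambda_2\ge2-\sqrt2$. Cases (B) and (C) use the initialization $Z(t_0)=0$ and, respectively, the odd part and the linear part of $f$.
\end{remark}

\subsection{Discussion}

Property (P2) cannot be omitted from a criterion for an individual $f$. For example, $f=-x-v+\epsilon|x|$ with small $\epsilon>0$ violates \eqref{odd}. Yet all its references decay to zero, so $u_i=0$ and $\ddot z_i=-z_i-\dot z_i$ give (P1). We now show that, for classes of terms $f$, the obstruction remains when (P2) is dropped.

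We also admit adaptive gains. Call an algorithm, possibly with additional internal states, \emph{subexponential} if it has the following property for each $i$. Along every solution on $[0,\infty)$ on which $\cI_i$ is bounded, the applied input $u_i=\dot v_i-f(s_i,t)$ is $O(e^{\epsilon t})$, outside a null set, for every $\epsilon>0$. Static local algorithms are subexponential. So are algorithms whose additional gains enter $u_i$ polynomially and are obtained by integrating, with or without leakage, functions of the kind allowed in Definition \ref{def:local}. The adaptive laws of \cite{zhao2013,zhao2017} have this form.

\begin{theorem}\label{thm:example}
Let $h\ge2$ and $\rho>0$.
\begin{itemize}
\item[(a)] Let $\omega:[0,\infty)\to(0,\infty)$ be nondecreasing and unbounded. There are a smooth time-invariant $f$ satisfying Assumption \ref{as:lip} and $\|f(y)\|\le\omega(\|y\|)$, and a solution of \eqref{reference}, with the following property. For every static local algorithm and all initial states of the agents and filters, $\cE$ is unbounded along every solution on $[0,\infty)$.
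\item[(b)] Let $K>0$. There are a smooth time-invariant $f$ satisfying Assumption \ref{as:lip}, and a solution of \eqref{reference}, such that $\limsup_{t\to\infty}\cE(t)\ge K$ along every solution on $[0,\infty)$ of every subexponential algorithm. If $h\ge3$, this $f$ can be taken odd.
\end{itemize}
\end{theorem}

\emph{Proof}: We first construct references whose average velocity has shorter and shorter pulses. We then show that an agent not adjacent to these references cannot follow the pulses. It suffices to take $\fp=1$ and $f=\varphi(x)$, since in higher dimensions the construction can be placed on the first coordinate axis.

\emph{Step 1: Construction.} Fix a smooth function $b$ supported in $[0,1]$ with $b'(1/2)=1$. Let $c$ bound $|b|,|b'|,|b''|$ and $|b'''|$. For heights $H_k>0$ and disjoint windows $J_k=[t_k,t_k+\tau_k]$, with $0<t_k\to\infty$ and $\tau_k\le1$, put
\[
d(t)=\sum_kH_k\tau_k\,b\big((t-t_k)/\tau_k\big).
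\]
Then $|d^{(m)}|\le cH_k\tau_k^{1-m}$ on $J_k$ for $m=0,\ldots,3$.

Let $\varphi_0$ be smooth and odd with $|\varphi_0'|\le\rho$. Let $R$ solve $\ddot R=\varphi_0(R)$, with $R(0)=1$ and with $\dot R$ positive and increasing to infinity. Put $X=R+d$. The parameters will be chosen so that $\dot X>0$. We can then define
\[
\varphi(X(t))=\ddot X(t)\ \ (t\ge0),\qquad\varphi=\varphi_0\ \text{ on }(-\infty,1].
\]
The function $\varphi$ is smooth and agrees with $\varphi_0$ outside the intervals $X(J_k)$. On these intervals $\varphi'(X)=\dddot X/\dot X$. The functions $X$, $-R$ and $0$ all solve $\ddot r=\varphi(r)$.

For (a), put $\epsilon_0=\min\{\rho/2,\omega(0)\}$. Choose $\varphi_0$ with $|\varphi_0|\le\epsilon_0$, $|\varphi_0'|\le2\epsilon_0$ and $\varphi_0=\epsilon_0$ on $[1,\infty)$. Let $R=1+t+\epsilon_0t^2/2$ and $\tau_k=1/k$, and let $H_k$ take every positive integer value infinitely often. Choose the $t_k$ increasing, at least $2$ apart, and so large that
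\[
\dot R(t_k)\ge cH_k(1+k^2/\rho),\qquad\omega(R(t_k))\ge\epsilon_0+cH_kk .
\]
On $J_k$ we then have $\dot X\ge cH_kk^2/\rho$ and $|\dddot X|\le cH_kk^2$, so $|\varphi'|\le\rho$. Also $X\ge R(t_k)$ there, so $|\varphi(X)|\le\epsilon_0+cH_kk\le\omega(X)$.

For (b), put $\lambda=\sqrt{\rho/2}$, $\varphi_0(x)=\lambda^2x$, $R=e^{\lambda t}$ and $D=(\ln2)/\lambda$. For $k\ge k_0$, let
\[
t_k=2kD,\qquad\tau_k=(2/3)^k,\qquad H_k=2nK .
\]
On $J_k$ we have $R\ge4^k$, and
\[
\frac{\dddot X}{\dot X}=\frac{\lambda^3R+O((9/4)^k)}{\lambda R+O(1)}\longrightarrow\frac\rho2
\]
uniformly as $k\to\infty$. Choose $k_0$ so large that $\tau_k<D$, $\dot X>0$ and $|\varphi'|\le\rho$.

Let $i$ be an agent with $h$ non-neighbors. Give two of them the references $X$ and $-R$, and give all other agents the reference $0$. Then $n\bar r=d$.

For the odd version of (b), redefine $\varphi$ on the negative axis by $\varphi(-x)=-\varphi(x)$, and put $X(t)=e^{\lambda t}$ for $t<0$. Give three non-neighbors of $i$ the references $X(t)$, $-X(t-D)$ and $-X(t-D)$, and give all other agents the reference $0$. These functions solve $\ddot r=\varphi(r)$. Since $e^{\lambda D}=2$, we get $n\bar r(t)=d(t)-2d(t-D)$. The second term vanishes on every $J_k$, because $\tau_k<D$.

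\emph{Step 2: Failure of tracking.} In each construction the references in $N_i$ vanish, so
\begin{equation}\label{Ibound}
\|\cI_i\|\le\cE+2n\|\bar y\|.
\end{equation}
On $J_k$ we have $n\bar r=d$, and hence $n\|\bar y\|\le2cH_k$. Between $t_k$ and $t_k+\tau_k/2$ the average velocity increases by $H_k/n$. Comparing it with $v_i$ at these two times gives
\begin{equation}\label{pulse}
\frac{H_k}{n}\le\cE(t_k)+\cE(t_k+\tau_k/2)+\int_{J_k}\|\dot v_i\|\,\mathrm dt .
\end{equation}

In (a), suppose that $\sup_t\cE(t)<\infty$, and fix an integer $H>2n\sup_t\cE(t)$. By \eqref{Ibound}, $\cI_i$ is uniformly bounded on the infinitely many windows with $H_k=H$. By \eqref{authority}, the integral in \eqref{pulse} is $O(1/k)$ on these windows. This contradicts the choice of $H$.

In (b), suppose that $\limsup\cE<K$. Here $\bar y$ is bounded on $[0,\infty)$, so $\cI_i$ is bounded as well. Thus $\dot v_i=O(e^{\epsilon t})$ for every $\epsilon>0$. Take $\epsilon$ with $e^{2\epsilon D}<3/2$. Then the integral in \eqref{pulse} tends to zero, and $2K\le2\limsup\cE$, a contradiction. \done

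\begin{remark}
The controller of \cite{source} does ensure $s_i-w_i\to0$, so the main theorem there would imply $\cE\to0$. Theorem \ref{thm:example}(a) refutes this on every graph with $h\ge2$, and it excludes every other static local algorithm too. It also shows that, on these graphs, the boundedness of $f$ assumed in the second part of \cite{source} cannot be relaxed to any unbounded growth condition.

The particular filter of \cite{source} fails on every graph, for a simpler reason. Take $f=0$, $r_1=0$, and let the other references equal a large constant. The signum gain of agent $1$ is then a fixed number. So $p_1=z_1$ is the output of a stable linear system whose input is bounded independently of that constant, and it cannot converge to the average. The gap in the proof is the input-to-state stability step, where a signum is taken to vanish because its argument tends to zero. The same example applies to Theorem 1 of the preprint \cite{zhao2017}, specialized to double integrators.
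\end{remark}

\begin{remark}
Some restriction on the growth of the gains is needed in Theorem \ref{thm:example}(b). On any connected graph, use \eqref{filter}--\eqref{control} with $\nu_i=-z_i-\dot z_i$, $\alpha>0$ and $\psi_i=e^{(\mu+1)t}$, and with $\kappa,\eta$ as in Theorem \ref{thm:main}. All references are $O(e^{\mu t})$, so the left side of \eqref{cut} is at most $\sum_i\|F_i\|\le O(e^{\mu t})+\cE_w$. Hence \eqref{cut} holds for large $t$, and Step 3 of the proof of Theorem \ref{thm:main} gives (P1). These gains diverge exponentially even when all references are zero.
\end{remark}

We finally consider filters with more states. Let each agent run a filter of any finite order, and let $\cI_i$ now collect everything that agent $i$ stores, measures or receives. We assume that $\cI_i$ contains $s_i$ and is a continuous function of the closed-loop state. We also assume that $u_i=U_i(\cI_i,t)$ with $U_i$ as in Definition \ref{def:local}, so that \eqref{authority} remains valid.

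\begin{assumption}\label{as:linear}
There are an agent $i$, a number $M$, and a matrix $\Gamma\in\re^{m\times n}$ whose row space contains $\mathbf 1_n^T$ and $\mathbf e_i^T$, with the following property. For every $t_0\ge0$ and all initial references with $\sum_j\Gamma_{lj}y_j(t_0)=0$ for $l=1,\ldots,m$, some solution has $\|\cI_i(t_0)\|<M$ and $s_i=\bar y$ on a nontrivial interval starting at $t_0$.
\end{assumption}

This assumption holds if, for all references, the filter has an exactly tracking solution on which $\cI_i$ is a fixed linear function of $m$ weighted sums of the references, two of which are $y_i$ and $\bar y$. Offsets such as $\zeta_j=\bar y-y_j$, edge flows on a tree, and the equilibrium integrator states of \cite{freeman} are weighted sums of this kind. If the degrees and the number of such sums per agent are bounded, then $m$ is bounded independently of $n$.

\begin{theorem}\label{thm:order}
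Let Assumptions \ref{as:lip} and \ref{as:linear} hold. If $m<n$, then $f$ is not the map $\rho\|y\|\mathbf e_1$. If $m\le n/2$, then $f$ is linear up to a bounded term.
\end{theorem}

\emph{Proof}: The argument that gave \eqref{hidden} shows that, for every $t$,
\begin{equation}\label{hidden2}
\Big\|\sum_{j=1}^nf(y_j,t)\Big\|\le nc_M\quad\text{if }\sum_j\Gamma_{lj}y_j=0\text{ for all }l.
\end{equation}
If $m<n$, these constraints have arbitrarily large solutions, which proves the first claim.

Let $m\le n/2$. Since $m\ge2$, we have $n\ge4$. Fix $t$. Let the columns of $Q\in\re^{n\times N}$ be a basis of $\ker\Gamma$, so that $N\ge n/2$, and let $Q_j$ be the $j$th row of $Q$. Then $Q_i=0$. The nonzero rows, of which there are at most $n-1$, span $\re^N$ and hence occupy at least $N$ distinct lines through the origin. As $2N>n-1$, one of these lines contains exactly one nonzero row, say $Q_a$. For each $j\ne a$ we can therefore choose $\theta_j\in\re^N$ with $Q_j\theta_j=0$ and $Q_a\theta_j=1$.

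We isolate the term with index $a$ by the differencing method used for the Darmois--Skitovich theorem \cite{klr}. By \eqref{hidden2}, the function $Y\mapsto\sum_jf(YQ_j^T)$ is bounded by $nc_M$ on $\re^{2\fp\times N}$. For $j\ne a$ and $\gamma_j\in\re^{2\fp}$, adding $\gamma_j\theta_j^T$ to $Y$ leaves the $j$th argument unchanged and adds $\gamma_j$ to the $a$th. Apply the corresponding $n-1$ commuting difference operators. Every term with $j\neq a$ disappears. With $\Delta_\gamma f(y)=f(y+\gamma)-f(y)$ and $\delta=2^{n-1}nc_M$, we obtain, for $k=n-1$,
\begin{equation}\label{differences}
\|\Delta_{\gamma_1}\cdots\Delta_{\gamma_k}f(y)\|\le\delta\quad\text{for all }y,\gamma_1,\ldots,\gamma_k .
\end{equation}

Maps with bounded higher differences were studied in \cite{hyers61}; in the Lipschitz case a short argument suffices. Suppose that \eqref{differences} holds for some $k\ge3$. Fix $y,\gamma_3,\ldots,\gamma_k$ and put
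\[
g(\gamma)=\Delta_\gamma\Delta_{\gamma_3}\cdots\Delta_{\gamma_k}f(y).
\]
This map is bounded, because $\|\Delta_{\gamma_k}f\|\le\rho\|\gamma_k\|$ everywhere. It satisfies \eqref{cauchy}, because
\[
g(\gamma_1+\gamma_2)-g(\gamma_1)-g(\gamma_2)=\Delta_{\gamma_1}\cdots\Delta_{\gamma_k}f(y).
\]
In Lemma \ref{lem:hyers} we therefore have $g_\infty=0$ and $\|g\|\le\delta$. This is \eqref{differences} for $k-1$. By induction, \eqref{differences} holds for $k=2$. Taking $y=0$ shows that $f(\cdot,t)$ satisfies \eqref{cauchy} with $\delta$ independent of $t$, and \eqref{lin} follows. \done

\section{CONCLUSIONS}

We characterized the Lipschitz terms for which second-order agents can achieve exact distributed average tracking with a static local algorithm. Every term is admissible if each agent has at most one non-neighbor. If the largest number of non-neighbors is two, the admissible terms are those that are odd up to a bounded term. On all other connected graphs they are those that are linear up to a bounded term. An edge-wise signum filter attains each case with exponential convergence. Explicit examples showed that, once an agent has two non-neighbors, neither asking only for convergence nor using subexponential adaptive gains recovers the full Lipschitz class. We have not determined whether the filter initialization, or the knowledge of the odd or linear part of $f$, can be avoided in cases (B) and (C).

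\end{document}
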